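\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\PB}{\bar{\mathbb{P}}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\eig}{eig}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title{Dimensionality determination: isospectral models and the limits of eigenvalue criteria for discretization-expectation estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract.}
Ratio and BIC type criteria, including the thresholding double ridge ratio criterion, read the structural dimension of a regression from the eigenvalues of an estimated target matrix. We determine how far such criteria can be improved when the target is the discretization-expectation (cumulative slicing) matrix and the number $p$ of covariates diverges with $\limsup p/n<1$. The obstruction is that normal inverse regression models of different dimensions can give mutually contiguous laws to the whole vector of sample eigenvalues. This yields sharp worst-case thresholds over models with a continuous response, a fixed dimension $q\ge2$ and independent normal irrelevant covariates. When $p=o(n)$ and fourth moments are bounded, the threshold for the smallest nonzero eigenvalue of the target is $p/(\pi^2n)$, including the constant. When $p=\gamma n+O(\sqrt n)$ with $0<\gamma<1$, the boundary for fixed models is $\prod_{j=1}^q\{\gamma+(1-\gamma)\rho_j\}=\gamma$, where the $\rho_j$ are the eigenvalues of sliced inverse regression. Explicit criteria attain both thresholds. In the examples behind the two lower bounds the full data determine the dimension consistently, so the loss comes from the reduction to eigenvalues.

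\section{Introduction}

This paper concerns the limits of a common way of choosing the dimension in sufficient dimension reduction. Let $X\in\R^p$ be the covariates and $Y$ a scalar response. The central subspace (Cook, 1998) is the smallest subspace such that $Y$ is independent of $X$ given the projection of $X$ onto it. Its dimension $q$ is the structural dimension. Inverse regression methods estimate a target matrix whose rank, under standard conditions, is $q$. Sliced inverse regression (SIR; Li, 1991) is the first of them. Discretization-expectation estimation (DEE; Zhu, Wang, Zhu and Ferr\'e, 2010) and cumulative slicing (Zhu, Zhu and Feng, 2010) avoid its choice of the number of slices.

Three families of rules turn the estimated eigenvalues into an estimate of $q$. They are sequential tests (Li, 1991), BIC type criteria (Zhu, Miao and Peng, 2006) and ratio criteria (Luo, Wang and Tsai, 2009; Xia, Xu and Zhu, 2015). Zhu, Wang and Zhu (2016) observed that these rules often select too few directions, and attributed this to one or two dominating eigenvalues. They proposed the thresholding double ridge ratio criterion (TDRR) as a remedy, with DEE as their main regression example. For divergent $p$, their ridges are calibrated to an estimation error of order $(p/n)^{1/2}$. For fixed $p$, they also asked how fast a direction may fade and still be counted.

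This raises the question of how much underdetermination a still better criterion could remove. We answer it for all criteria that use only the DEE eigenvalues. Throughout, $Y$ is continuous, $p\to\infty$, $\limsup p/n<1$ and $q$ is bounded. The upper bounds assume that the irrelevant covariates are normal and independent of the rest. The lower bounds use a subclass, the normal inverse regression models with finitely many cosine terms. The findings are as follows.
\begin{enumerate}
\item In the subclass, the law of all $p$ sample eigenvalues is determined up to contiguity by the spectrum of one small matrix. Models of different dimensions can share this spectrum, and we then call them isospectral. Signals of larger order than $p/n$ are slightly randomized in this statement.
\item When $p/n$ and the signals are below an explicit constant, the most that a criterion can report on such a model, without overdetermining elsewhere, is an interlacing number. This number can be $1$ for arbitrarily large $q$.
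\item Let $p=o(n)$ and $q\ge2$. Under bounded fourth moments, a simple criterion is consistent when the $q$th eigenvalue of the target exceeds $(1+\eta)p/(\pi^2n)$. No eigenvalue criterion achieves this with $1-\eta$ in place of $1+\eta$. With smaller ridges, TDRR attains the optimal rate.
\item Let $p=\gamma n+O(\sqrt n)$, and let $\rho_1,\ldots,\rho_q$ be the SIR eigenvalues of a fixed model. A determinant criterion finds $q$ whenever $\prod_j\{\gamma+(1-\gamma)\rho_j\}>\gamma$. Under the reverse inequality, some model with exactly these $\rho_j$ cannot be consistently distinguished, by its DEE eigenvalues, from a model of dimension $q-1$.
\end{enumerate}

The lower bounds of Lin, Li, Huang and Liu (2021) and Huang, Tian and Lin (2023) concern estimation of the central subspace when $q$ is known. Portier (2016) studies dimension tests for cumulative slicing with $p$ fixed. Closest in form to our result are the contiguity theorems of Onatski, Moreira and Hallin (2013) and Johnstone and Onatski (2020). There, a subcritical spike is lost in the bulk of the spectrum, and the eigenvalues are contiguous to those of pure noise. Here the leading eigenvalues are isolated and reveal that a signal is present, but they do not reveal its rank. Dobriban and Owen (2019) study the shadowing of weak factors by strong ones in parallel analysis, and counter it by changing the rule. The effect found here survives every change of the eigenvalue rule. We know of no earlier lower bound of this kind in sufficient dimension reduction.

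Section 2 reviews DEE and introduces the models. Section 3 gives the main results, and Section 4 extends the contiguity theorem to other slicing-free matrices. Section 5 contains examples and Section 6 concluding remarks. The proofs are in the appendix.

\section{A Brief Review and the Models}

\subsection{Discretization-Expectation Estimation}

Let $(x_i,y_i)$, $i\le n$, be an i.i.d.\ sample, and let $\hat\Sigma$ be the sample covariance matrix of the $x_i$ with divisor $n$. The SIR-based DEE matrix, in the form used by Zhu, Wang and Zhu (2016), is $M_n=\hat\Sigma^{-1}L_n$, where
\[
L_n=\frac1n\sum_{i=1}^n m_n(y_i)m_n(y_i)^\top,\qquad
m_n(t)=\frac1n\sum_{j=1}^n(x_j-\bar x)I(y_j\le t).
\]
Its eigenvalues are $\hat\lambda_1\ge\cdots\ge\hat\lambda_p$, and $\hat\lambda$ denotes their vector. The target is $M=\Sigma^{-1}E\{m(Y)m(Y)^\top\}$, where $\Sigma={\rm Cov}(X)$ and $m(t)={\rm Cov}\{X,I(Y\le t)\}$. Write $\lambda_j$ for the eigenvalues of $M$, and $\rho_j$ for those of the SIR matrix $\Sigma^{-1}{\rm Cov}\{E(X|Y)\}$. Eigenvalues are always in decreasing order, and $\eig_k(A)$ is the $k$th eigenvalue of $A$. The symbols $\|\cdot\|$, $\|\cdot\|_F$ and $\preceq$ denote the operator norm, the Frobenius norm and the positive semi-definite order.

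An {\it eigenvalue criterion} is any measurable function $\hat q$ of $(\hat\lambda,n,p)$. This covers ratio and BIC type criteria with any deterministic tuning. For instance, TDRR sets
\[
\hat s_j=\frac{\hat\lambda_j}{1+\hat\lambda_j},\qquad
\hat s_j^*=\frac{\hat s_j^2+c_{1n}}{\hat s_{j+1}^2+c_{1n}}-1,
\]
and selects the largest $j$ with $(\hat s^*_{j+1}+c_{2n})/(\hat s^*_j+c_{2n})\le\tau$, where $0<\tau<1$.

We assume the following condition and write $N=n-1$ and $c=p/N$.
\begin{itemize}
\item[A1.] $Y$ has a continuous distribution, $p\to\infty$ and $\limsup p/n<1$.
\end{itemize}
All the eigenvalues are unchanged by invertible affine maps of $X$ and increasing maps of $Y$. We may therefore take $Y$ uniform on $(0,1)$. Put
\[
\phi_k(y)=\sqrt2\cos(\pi ky),\qquad \mu_k=(\pi k)^{-2}.
\]
For standardized $X$, let $a_k=E\{X\phi_k(Y)\}$. Expanding $E(X|Y)$ in the $\phi_k$ and integrating gives
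\begin{equation}\label{pop}
{\rm Cov}\{E(X|Y)\}=\sum_k a_ka_k^\top,\qquad M=\sum_k\mu_ka_ka_k^\top .
\end{equation}
This is the expansion familiar from the Cram\'er--von Mises statistic (Durbin and Knott, 1972).

It has an exact sample version. Let $\mathbf X$ be the $n\times p$ data matrix, with rows sorted by the response. The vectors $e_k=n^{-1/2}[\phi_k\{(i-1/2)/n\}]_{i\le n}$, $k\le N$, are an orthonormal basis of the vectors with sum zero. Define
\[
W=(e_1,\ldots,e_N)^\top\mathbf X,\qquad K=\diag(\kappa_1,\ldots,\kappa_N),\qquad
\kappa_k=\Big(2n\sin\frac{\pi k}{2n}\Big)^{-2}.
\]
The partial sums of $e_k$ form the vector $n\kappa_k^{1/2}\{\sqrt{2/n}\sin(\pi ki/n)\}_{i\le n}$, and the vectors in braces are orthonormal. Hence $M_n=(W^\top W)^{-1}W^\top KW$. If $\Pi$ is the orthogonal projection onto the column space of $W$, then
\begin{equation}\label{rep}
\hat\lambda_k=\eig_k(K^{1/2}\Pi K^{1/2}),\qquad k\le p.
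\end{equation}
Note that $0\le\kappa_k-\mu_k\le n^{-2}$ and $\tr K\le1$.

\subsection{Two Classes of Models}

Let $\mathcal N_r$ be the class of models of structural dimension $r$ in which an invertible affine map takes $X$ to $(Z,Z_0)$ with two properties. First, $Z\in\R^r$ has a density, mean zero and identity covariance. Second, $Z_0\sim N(0,I_{p-r})$ is independent of $(Z,Y)$. The class contains every regression of dimension $r$ with nonsingular normal covariates, and its members satisfy the linearity condition.

The lower bounds use the principal fitted components model of Cook (2007) with a cosine basis:
\begin{equation}\label{cos}
X=\Gamma\phi(Y)+\varepsilon,\qquad \phi=(\phi_1,\ldots,\phi_h)^\top .
\end{equation}
Here $\Gamma$ is $p\times h$, and $\varepsilon\sim N(0,I_p)$ is independent of $Y$. We call (\ref{cos}) a {\it cosine model} and put
\[
\Theta=\Gamma^\top\Gamma,\qquad \Lambda=\Theta(I+\Theta)^{-1},\qquad D=\diag(\mu_1,\ldots,\mu_h).
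\]
The model belongs to $\mathcal N_q$ with $q=\rank\Lambda$, and $E|Z|^4$ is bounded in terms of $h$. By (\ref{pop}), its nonzero $\rho_j$ are the nonzero eigenvalues of $\Lambda$, and its nonzero $\lambda_j$ are those of $D\Lambda$. We let $\Lambda$ depend on $n$, subject to the following condition.
\begin{itemize}
\item[A2.] $h$ is fixed, $\Lambda\succeq0$ and $\limsup\|\Lambda\|<1$.
\end{itemize}

The law of $\hat\lambda$ depends on $\Gamma$ only through $\Lambda$, and we denote it by $\PP_\Lambda$. We write $\PB_\Lambda$ for the law of $\hat\lambda$ when $\Gamma$ is drawn as $p^{-1/2}G\Theta^{1/2}$, where $\Theta=\Lambda(I-\Lambda)^{-1}$ and $G$ is a $p\times h$ standard normal matrix. This randomization is slight. Write $A\approx_\epsilon B$ for $(1-\epsilon)B\preceq A\preceq(1+\epsilon)B$. Since $x/(1+x)$ is operator monotone, $\PB_\Lambda$ is a mixture of laws $\PP_{\Lambda^*}$ with
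\begin{equation}\label{mix}
\rank\Lambda^*=\rank\Lambda,\qquad \Lambda^*\approx_\epsilon\Lambda,\qquad
\epsilon=\|G^\top G/p-I\|=O_P(p^{-1/2}).
\end{equation}

The constant rule $\hat q=q$ is correct on every model of dimension $q$, so a lower bound needs some protection against overdetermination. Call a criterion {\it valid} if $\PP_\Lambda(\hat q>\rank\Lambda)\to0$ for every sequence satisfying A2. Call it {\it uniformly valid} if $\sup_{\mathcal N_r}\Pr(\hat q>r)\to0$ for every fixed $r$. The lower bounds assume only validity, and the criteria we propose are uniformly valid.

\section{The Limits of Eigenvalue Criteria}

\subsection{The Motivation and Isospectral Models}

We first describe the idea informally. Without a signal, $\Pi$ is entrywise close to $cI$. By (\ref{rep}), the leading noise eigenvalues then sit near the separate values $c\mu_1,c\mu_2,\ldots$. In a cosine model, the leading $h\times h$ block of $\Pi$ is close to
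\[
T_\Lambda=cI+(1-c)\Lambda .
\]
The leading sample eigenvalues are therefore close to
\[
\nu_k(\Lambda)=\eig_k(D^{1/2}T_\Lambda D^{1/2}),\qquad k\le h.
\]
One strong signal can lift a low noise eigenvalue above the others. Several weaker signals can produce the same list by lifting several eigenvalues a shorter distance. So $\nu(\Lambda)$ does not determine the rank of $\Lambda$.

Equal limits do not prove a lower bound, because a criterion may use the joint fluctuations of all $p$ eigenvalues. For a Wishart matrix, the eigenvalue law depends only on the spectrum of the covariance matrix (James, 1964). That symmetry suggests the result, but standardization by $\hat\Sigma$ destroys it. We replace it by a nonlinear flow on data matrices that leaves both $\hat\Sigma$ and $L_n$ unchanged and has an explicit invariant measure.

Recall that two sequences of laws are mutually contiguous if the same sequences of events have vanishing probability under both. No test can then distinguish them consistently.

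\begin{theorem}\label{iso}
Assume A1, let $\Lambda$ and $\Lambda'$ satisfy A2, and put
\[
\Delta_n=\sqrt p\,\max_{k\le h}\big|\log\nu_k(\Lambda)-\log\nu_k(\Lambda')\big| .
\]
\begin{itemize}
\item[(I)] If $\Delta_n=O(1)$, then $\PB_\Lambda$ and $\PB_{\Lambda'}$ are mutually contiguous.
\item[(II)] Under $\PB_\Lambda$, $\hat\lambda_k=\nu_k(\Lambda)\{1+O_P(p^{-1/2})\}$ for $k\le h$. Hence the total variation distance between $\PB_\Lambda$ and $\PB_{\Lambda'}$ tends to $1$ if $\Delta_n\to\infty$.
\item[(III)] If $\|\Lambda\|=O(p/n)$, then $\PP_\Lambda$ and $\PB_\Lambda$ are mutually contiguous.
\end{itemize}
\end{theorem}

By Part (III), no randomization is needed when all signals are weak, or when $p$ is proportional to $n$.

What the spectrum retains of the rank is the {\it interlacing number}
\[
q^*(\Lambda)=\min\{r\ge0:\ \nu_{k+r}(\Lambda)\le c\mu_k\ \text{ for all }1\le k\le h-r\}.
\]
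Weyl's inequality gives $q^*(\Lambda)\le\rank\Lambda$. The sample version is
\[
\hat q_I=\min\{r\ge0:\ \hat\lambda_{k+r}\le c\mu_k+\delta_n\ \text{ for all }1\le k\le p-r\},
\qquad \delta_n=p^{3/4}/n .
\]
It resembles parallel analysis (J. L. Horn, 1965), with the index shifted by $r$.

\begin{theorem}\label{inter}
Under A1, $\hat q_I$ is uniformly valid. Suppose also that $\Lambda$ satisfies A2 and $\limsup h^2\|T_\Lambda\|<1$, and write $q^*=q^*(\Lambda)$.
\begin{itemize}
\item[(I)] Every valid eigenvalue criterion satisfies $\PB_\Lambda(\hat q\le q^*)\to1$.
\item[(II)] Let $\eta>0$ be fixed. If $q^*\ge1$ and $\nu_{k+q^*-1}(\Lambda)\ge(1+\eta)c\mu_k$ for some $k$, then $\PB_\Lambda(\hat q_I=q^*)\to1$.
\end{itemize}
If $\|\Lambda\|=O(p/n)$, both statements also hold under $\PP_\Lambda$.
\end{theorem}

\subsection{Determining $q$ in a Sequence of Local Models}

We next take $p=o(n)$, which includes the range $p=O(n^\alpha)$, $\alpha<1$, of Zhu, Wang and Zhu (2016). The smallest nonzero eigenvalue may tend to zero.

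\begin{theorem}\label{local}
Assume A1 and $p=o(n)$. Fix $q\ge2$ and $0<\eta<1$.
\begin{itemize}
\item[(I)] Along every sequence of models in $\mathcal N_q$ with $E|Z|^4=O(1)$ and $\lambda_q\ge(1+\eta)p/(\pi^2n)$, we have $\Pr(\hat q_I=q)\to1$.
\item[(II)] For every valid eigenvalue criterion there is a sequence of cosine models of dimension $q$, satisfying A2, such that $\liminf\lambda_{q-1}>0$, $\lambda_q\ge(1-\eta)p/(\pi^2n)$ for large $n$, and $\Pr(\hat q<q)\to1$.
\item[(III)] If $p=o(n^{2/3})$, there are two sequences of models with exactly normal $X$, of dimensions $q$ and $q-1$, under which the laws of $\hat\lambda$ are mutually contiguous. For large $n$, both $\lambda_q$ in the first and $\lambda_{q-1}$ in the second are at least $(1-\eta)p/(\pi^2n)$.
\end{itemize}
\end{theorem}

The models in Part (II) have $q-1$ dominating eigenvalues and one that fades. This is the situation for which TDRR was designed.

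TDRR itself attains the optimal rate if its ridges are reduced. In the setting of Part (I), suppose that $n\lambda_q/p\to\infty$, and choose
\[
c_{1n}=o(\lambda_q^2),\qquad c_{2n}\to0,\qquad c_{1n}c_{2n}n^2/p^2\to\infty .
\]
Lemma~\ref{expand} gives $\hat\lambda_{q+1}=O_P(p/n)$ and $\hat\lambda_q\ge\lambda_q\{1-o_P(1)\}$. Hence $\max_{j>q}\hat s_j^*=o_P(c_{2n})$ and $\hat s_q^*\to\infty$ in probability, so TDRR is consistent.

\subsection{Determining $q$ When $p$ Is Proportional to $n$}

In this regime fixed signals can be hidden. Since $\Pi\preceq I$, however, one direction can enlarge a product of leading eigenvalues by a factor of at most about $1/c$. This suggests the {\it determinant criterion}
\[
\hat q_D=\big\lceil\hat d-p^{-1/4}\big\rceil,\qquad
\hat d=\frac1{\log(1/c)}\sum_{k=1}^{b_n}\log\frac{\hat\lambda_k}{c\mu_k},\qquad b_n=\lceil\log p\rceil .
\]

\begin{theorem}\label{prop}
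Assume A1 and $p=\gamma n+O(\sqrt n)$ with $0<\gamma<1$. Then $\hat q_D$ is uniformly valid. Fix $q\ge2$ and $1>\rho_1\ge\cdots\ge\rho_q>0$, and put $t_j=\gamma+(1-\gamma)\rho_j$.
\begin{itemize}
\item[(I)] Suppose $t_1\cdots t_q>\gamma$. Then $\Pr(\hat q_D=q)\to1$ for every model in $\mathcal N_q$ in which the law of $(Z,Y)$ is fixed and has these SIR eigenvalues.
\item[(II)] Suppose $t_1\cdots t_q<\gamma$. Then there are fixed matrices $\Lambda$ and $\Lambda'$ satisfying A2 such that the nonzero eigenvalues of $\Lambda$ are $\rho_1,\ldots,\rho_q$, the rank of $\Lambda'$ is $q-1$, and $\PP_\Lambda$ and $\PP_{\Lambda'}$ are mutually contiguous. In particular, an eigenvalue criterion that is consistent at $\Lambda'$ satisfies $\PP_\Lambda(\hat q=q-1)\to1$.
\end{itemize}
\end{theorem}

These limits come from the reduction of the data to $\hat\lambda$. To see this, count the eigenvalues of $K^{1/2}(\Pi-cI)K^{1/2}$ that exceed $\delta_n$. By Lemma~\ref{expand}, the count is consistent on $\mathcal N_q$ whenever $E|Z|^4=O(1)$ and $\liminf n\lambda_q/p>0$. It therefore succeeds on the examples in Theorems~\ref{local} and~\ref{prop}.

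\section{Other Slicing-Free Target Matrices}

The contiguity arises from the unequal weights $\mu_k$ in (\ref{pop}), which other slicing-free methods also have. Fix the law of $Y$. Let $\psi$ map responses into a separable Hilbert space, with $E\psi(Y)=0$ and $E\|\psi(Y)\|^4<\infty$. Replace $L_n$ by
\[
n^{-2}\sum_{i,j}\langle\psi(y_i),\psi(y_j)\rangle(x_i-\bar x)(x_j-\bar x)^\top .
\]
This includes the martingale difference divergence matrix used by Mai, Shao, Wang and Zhang (2023), for scalar $Y$ with $EY^2<\infty$. In that case $\psi(y)=\sqrt2\{I(y\le\cdot)-\Pr(Y\le\cdot)\}\in L^2(\R)$.

In this section, $\mu_k$ denotes the $k$th eigenvalue of the covariance operator of $\psi(Y)$, and $\phi_k(Y)$ the corresponding standardized principal component. Model (\ref{cos}) and the quantities $\nu_k$, $\PP_\Lambda$ and $\PB_\Lambda$ are defined accordingly.

\begin{theorem}\label{kernel}
Assume A1, and suppose that $\mu_1,\ldots,\mu_h$ are positive and simple. Then Parts (I) and (III) of Theorem~\ref{iso} remain true. If $p=\gamma n+O(\sqrt n)$ with $0<\gamma<1$, then for every sufficiently small fixed $\rho>0$ there is a fixed $\Lambda'$ of rank one such that $\PP_{\rho I_h}$ and $\PP_{\Lambda'}$ are mutually contiguous. The last statement also holds for DEE, for every $h$.
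\end{theorem}

\section{Examples}

The examples are calculations from the theorems, all for DEE.

\textbf{Example 1.} Let $p=\lfloor n/20\rfloor$, and let $\beta_1,\beta_2$ be orthonormal. Compare
\begin{align*}
X&=\sqrt{3/8}\,\{\cos(\pi Y)\beta_1+\cos(2\pi Y)\beta_2\}+\varepsilon &&(q=2),\\
X&=\sqrt{15/2}\,\cos(2\pi Y)\beta_1+\varepsilon &&(q=1).
\end{align*}
At $c=1/20$, the matrices $T_\Lambda$ are $\diag(1/5,1/5)$ and $\diag(1/20,4/5)$. Both give $\nu=\pi^{-2}(1/5,1/20)$, which is four times the value under pure noise. By Theorem~\ref{iso}, no eigenvalue criterion is consistent for both models.

\textbf{Example 2.} When all the $\rho_j$ equal $\rho$, the boundary in Theorem~\ref{prop} is
\[
\rho=(\gamma^{1/q}-\gamma)/(1-\gamma).
\]
The first simulation of Zhu, Wang and Zhu (2016) has $q=3$ and includes $p/n=0.05$ and $p/n=0.2$. At these ratios the worst-case boundary is about $0.34$ and $0.48$, on a scale where $1$ is the largest possible value. Even at $\gamma=0.001$ it is about $0.10$.

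\textbf{Example 3.} Let $p=o(n)$, $h=q$ and $\Lambda=\theta c(1-c)^{-1}I_q$ with fixed $\theta>0$. Then $\nu_k=(1+\theta)c\mu_k$, and
\[
q^*=\big\lceil q\{1-(1+\theta)^{-1/2}\}\big\rceil .
\]
If $q=10$ and every SIR eigenvalue equals $3c/(1-c)$, then every valid eigenvalue criterion reports at most five directions with probability tending to one.

\section{Concluding Remarks}

For DEE with divergent $p$, the signal required by TDRR can be lowered to any order above $p/n$. The interlacing criterion reaches the constant $1/\pi^2$, and in the worst case no eigenvalue criterion goes further. Progress beyond this needs other information from the data, or another target matrix. Procedures that resample the data, such as the ladle estimator of Luo and Li (2016), are outside the lower bounds. So is SIR with a fixed number of slices. Its nonzero weights are equal, and with equal weights the spectrum $\nu$ determines the rank.

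Some questions remain open. The lower bounds use inverse regression models, and we have not proved them within additive-error models. They are proved for exactly normal covariates only when $p=o(n^{2/3})$. We have also not treated the boundary cases of Theorems~\ref{local} and~\ref{prop}, or a dimension $q$ that grows with $n$.

\section{Appendix: Proofs}

\subsection{Standard Facts}

Besides the inequalities of Weyl and Cauchy, we use the following.
\begin{itemize}
\item[F1.] (Chikuse, 1990.) Let an $N\times p$ matrix have independent $N(0,\Sigma_0)$ columns. Its column space, with orthonormal basis $U$, has density $\det(\Sigma_0)^{-p/2}\det(U^\top\Sigma_0^{-1}U)^{-N/2}$ with respect to the uniform law.
\item[F2.] (Thompson, 1976.) Let a real symmetric matrix $A$ have eigenvalues $d_k$, and let $\alpha_1\ge d_1\ge\alpha_2\ge\cdots\ge\alpha_h\ge d_h$. Then $A+vv^\top$ has eigenvalues $\alpha_k$ for some real $v$.
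\item[F3.] (A. Horn, 1950.) For $A,B\succeq0$ and every $b$,
\[
\prod_{k\le b}\eig_k(A^{1/2}BA^{1/2})\le\prod_{k\le b}\eig_k(A)\eig_k(B).
\]
\item[F4.] A uniform projection $\Pi_0$ of rank $d$ in $\R^l$ has mean $(d/l)I$, and ${\rm var}(x^\top\Pi_0y)\le2d/l^2$ for $|x|,|y|\le1$. This follows by polarization from the ${\rm Beta}\{d/2,(l-d)/2\}$ law of a diagonal entry.
\end{itemize}

\subsection{Lemmas}

For a model in $\mathcal N_r$, let $\Pi_Z$ be the projection onto the $r$ columns of $W$ that come from $Z$. Put
\[
A_n=K^{1/2}\{cI+(1-c)\Pi_Z\}K^{1/2}.
\]

\begin{lemma}\label{expand}
Assume A1 and fix $r$.

(a) Uniformly over $\mathcal N_r$, $\|K^{1/2}\Pi K^{1/2}-A_n\|_F=O_P(\sqrt p/n)$. Consequently $\max_k(\hat\lambda_{k+r}-c\mu_k)\le O_P(\sqrt p/n)$.

(b) If $E|Z|^4=O(1)$ and $n\lambda_r\to\infty$, then
\[
\hat\lambda_r\ge\eig_r(K^{1/2}\Pi_ZK^{1/2})\ge\lambda_r\{1-o_P(1)\}.
\]
\end{lemma}

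\noindent\textbf{Proof.}
(a) Given the observations of $(Z,Y)$, the other $p-r$ columns of $W$ are independent standard normal vectors. So $\Pi-\Pi_Z$ is a uniform projection of rank $p-r$ in the range of $I-\Pi_Z$. Also $(p-r)/(N-r)=c+O(1/n)$. By F4, every entry of $\Pi-cI-(1-c)\Pi_Z$ has second moment $O(p/n^2)$. Summing with the weights $\kappa_j\kappa_k$ proves the first claim. The second follows from Weyl's inequality, because $A_n-cK$ has rank $r$.

(b) The first inequality holds because $\Pi\succeq\Pi_Z$. The middle term is the smallest eigenvalue of the DEE matrix computed from $(Z,Y)$ alone. In the rest of this proof, $\hat\Sigma$, $L_n$, $m_n$, $m$ and $M$ refer to $Z$. Then $\hat\Sigma=I+o_P(1)$. Conditioning on $y_i$ gives $E|m_n(y_i)-m(y_i)|^2=O(1/n)$.

Put $w_i=M^{-1/2}m(y_i)$. We have $Ew_iw_i^\top=I_r$, and $|w_i|^2\le1/\lambda_r$ because $|m(t)|\le1$. Hence
\[
E\Big\|n^{-1}\sum_iw_iw_i^\top-I_r\Big\|_F^2\le\frac{E|w_1|^4}{n}\le\frac r{n\lambda_r}\to0 .
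\]
The triangle inequality now gives $\eig_r(L_n)^{1/2}\ge\lambda_r^{1/2}\{1-o_P(1)\}-O_P(n^{-1/2})$, which proves the claim. \hfill$\Box$

\medskip
In the {\it reduced model} for $\Lambda$, the columns of $W$ are independent normal vectors with mean zero and covariance $\diag(\Psi,I_{N-h})$, where $\Psi=I+\Theta/c$.

\begin{lemma}\label{reduce}
Under A1 and A2, $\PB_\Lambda$ and the law of $\hat\lambda$ in the reduced model are mutually contiguous. If $\|\Lambda\|=O(p/n)$, so are $\PB_\Lambda$ and $\PP_\Lambda$.
\end{lemma}

\noindent\textbf{Proof.}
Given $G$ and the responses, $\mathbf X$ is $\Phi\Gamma^\top$ plus standard normal noise, where $\Phi$ has rows $\phi(y_{(i)})^\top$. Suppose that this mean is changed by a matrix of Frobenius norm $d=O_P(1)$, depending on $G$ and the responses. The log likelihood ratio is conditionally $N(\pm d^2/2,d^2)$ under the two joint laws. It is tight under both, so they are mutually contiguous.

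Put $\Phi_0=\sqrt N(e_1,\ldots,e_h)$. Since $\phi$ is Lipschitz and $E\{y_{(i)}-(i-1/2)/n\}^2=O(1/n)$ uniformly in $i$,
\begin{equation}\label{design}
\|\Phi-\Phi_0\|_F=O_P(1).
\end{equation}
As $\|\Gamma\|=O_P(1)$, we may replace the mean by $\Phi_0\Gamma^\top$. Integrating out $G$ then gives the reduced model.

For the second claim, put $\Gamma_0=G(G^\top G)^{-1/2}\Theta^{1/2}$. Then $\Gamma_0^\top\Gamma_0=\Theta$, so the mean $\Phi\Gamma_0^\top$ gives the law $\PP_\Lambda$. Moreover $\|\Phi(\Gamma-\Gamma_0)^\top\|_F^2=O_P(n\|\Theta\|/p)=O_P(1)$. \hfill$\Box$

\medskip
Split $\R^N$ into its first $h$ and last $N-h$ coordinates, and let $J=(I_h,0)^\top$. Write
\[
K=\diag(K_1,K_2),\qquad
\Pi=\begin{pmatrix}T&\Pi_{12}\\ \Pi_{21}&\Pi_{22}\end{pmatrix},\qquad H=\Pi_{12}K_2^{1/2}.
\]
Let $\sigma$ be the uniform law on projections of rank $p$. For large $n$, $0\prec T\prec I$ holds $\sigma$-almost everywhere. Define the measure
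\[
\omega(d\Pi)=\det(I-T)^{-(N-p-h-1)/2}\,\sigma(d\Pi)
\]
and the sets
\[
\mathcal B_\Lambda(a)=\{\Pi:\ T\approx_{a/\sqrt p}T_\Lambda,\ \ \|H\|_F^2\le a/n\}.
\]

\begin{lemma}\label{density}
Assume A1 and A2, and consider the reduced model. Then $\lim_{a\to\infty}\liminf_n\Pr\{\Pi\in\mathcal B_\Lambda(a)\}=1$. For each fixed $a$, the density $f_\Lambda$ of $\Pi$ with respect to $\omega$ satisfies
\begin{equation}\label{dens}
\log f_\Lambda=\ell_n-\frac p2\log\det T+O(1)
\end{equation}
uniformly on $\mathcal B_\Lambda(a)$, where $\ell_n$ depends only on $(n,p,h)$.
\end{lemma}

\noindent\textbf{Proof.}
Put $F=T(I-T)^{-1}$ and $x_0=c/(1-c)$. Direct calculation gives $T_\Lambda(I-T_\Lambda)^{-1}=x_0\Psi$. The maps between $T$ and $F$ are operator monotone, and $\|T_\Lambda\|$ is bounded away from $1$. Hence $T\approx_{O(p^{-1/2})}T_\Lambda$ is equivalent to $F\approx_{O(p^{-1/2})}x_0\Psi$.

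Let $W_1$ and $W_2$ be the two row blocks of $W$. The Woodbury identity gives $F=W_1(W_2^\top W_2)^{-1}W_1^\top$. Thus $\Psi^{-1/2}F\Psi^{-1/2}$ has the law that $F$ has under $\sigma$, and by F4 it equals $x_0\{I+O_P(p^{-1/2})\}$. The law of $\Pi$ is invariant under rotations of the last $N-h$ coordinates, so $E\|H\|_F^2\le h\tr K_2/(N-h)$. This proves the first claim.

By F1, the density of $\Pi$ with respect to $\sigma$ is $\det(\Psi)^{-p/2}\det(I-T+\Psi^{-1}T)^{-N/2}$. Let $x_1,\ldots,x_h$ be the eigenvalues of $\Psi^{-1}F$, and put $\ell(x)=\frac p2\log x-\frac N2\log(1+x)$. Since $I-T+\Psi^{-1}T=(I+\Psi^{-1}F)(I-T)$,
\[
\log f_\Lambda=\sum_{i=1}^h\ell(x_i)-\frac p2\log\det T-\frac{h+1}2\log\det(I-T).
\]
On $\mathcal B_\Lambda(a)$ the last term is bounded and $x_i=x_0\{1+O(p^{-1/2})\}$. We have $\ell'(x_0)=0$, and $x_0^2|\ell''(x)|=O(p)$ in this range. So (\ref{dens}) holds with $\ell_n=h\ell(x_0)$. \hfill$\Box$

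\medskip
The next lemma is the main device. For $W$ of full column rank with $T\prec I$, put
\[
Q=I-\Pi,\qquad C=(J^\top QJ)^{-1}=(I-T)^{-1},\qquad R=QJC .
\]
Then $R^\top W=0$, $J^\top R=I$ and $R^\top R=C$.

\begin{lemma}\label{flow}
Let $\Omega=\Omega(t)$ be a piecewise continuous skew-symmetric $h\times h$ matrix. Wherever it is defined, the flow
\begin{equation}\label{ode}
\dot W=R\,\Omega R^\top KW
\end{equation}
preserves $W^\top W$ and $W^\top KW$. It induces a flow of $\Pi$ that preserves $\hat\lambda$ and the measure $\omega$. With $B=K_1T-CHH^\top$,
\begin{align}
\dot T&=\Omega B+(\Omega B)^\top,\label{Tdot}\\
\dot H&=(\Omega K_1+B^\top\Omega C)H-\Omega CHK_2^{1/2}\Pi_{22}K_2^{1/2}.\label{Hdot}
\end{align}
\end{lemma}

\noindent\textbf{Proof.}
The matrix $W^\top W$ is constant because $R^\top W=0$. The derivative of $W^\top KW$ is $W^\top KR(\Omega+\Omega^\top)R^\top KW=0$. The induced equation is
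\[
\dot\Pi=R\Omega R^\top K\Pi+(R\Omega R^\top K\Pi)^\top .
\]
In block form, $R^\top=(I,\,-C\Pi_{12})$ and $R^\top K\Pi=(B,\ K_1\Pi_{12}-C\Pi_{12}K_2\Pi_{22})$. These give (\ref{Tdot}) and (\ref{Hdot}).

We now compute the divergence of (\ref{ode}) in $\R^{N\times p}$. Use the orthonormal directions $uv^\top$, where $v$ runs over a basis of $\R^p$, and $u$ over bases of the ranges of $\Pi$ and $Q$. If $u$ is in the range of $\Pi$, then $R$ does not vary and $u^\top R=0$, so the contribution is zero.

Let $u$ be in the range of $Q$, and put $w=W(W^\top W)^{-1}v$. The derivative of $Q$ in the direction $uv^\top$ is $-(uw^\top+wu^\top)$. The derivative of $R$ is therefore
\[
R_u=-(I-RJ^\top)(uw^\top JC+wu^\top R).
\]
The contribution to the divergence is
\[
u^\top R_u\Omega R^\top KWv+u^\top R\Omega R_u^\top KWv+u^\top R\Omega R^\top Ku .
\]
Sum over $u$, using $\sum uu^\top=Q$ and $QR=R$. The third terms sum to $\tr(\Omega R^\top KR)=0$. The second terms also sum to zero, because $u^\top R\Omega^\top R^\top u=0$ and hence
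\[
\sum_uR_u\Omega^\top R^\top u=-(I-RJ^\top)R\,\Omega CJ^\top w=0 .
\]
For the first terms, $u^\top w=0$ gives
\[
\sum_uu^\top R_u=-(N-p-h)w^\top JC+w^\top JR^\top R=-(N-p-h-1)w^\top JC .
\]
Finally, $\sum_vWvw^\top=\Pi$. So the divergence is
\[
-(N-p-h-1)\tr(C\Omega B)=\frac{N-p-h-1}2\,\frac d{dt}\log\det(I-T).
\]
By Liouville's formula, the flow preserves $\det(I-T)^{-(N-p-h-1)/2}dW$. It also preserves the standard normal density, which is a function of $W^\top W$. The image of their product under $W\mapsto\Pi$ is $\omega$. \hfill$\Box$

\medskip
The last lemma supplies a path along which $T\prec I$. Its proof follows the familiar method of optimizing over an isospectral orbit (Brockett, 1991).

\begin{lemma}\label{connect}
Let $D$ be diagonal with strictly decreasing entries, and let $S_0$ be diagonal with nonincreasing entries. Every connected component of the open set $\mathcal O=\{V\in O(h):VS_0V^\top\prec D\}$ contains a diagonal matrix of signs.
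\end{lemma}

\noindent\textbf{Proof.}
The function $\det(D-VS_0V^\top)$ is positive on $\mathcal O$ and zero on its boundary. It therefore attains a maximum on each component. Let $V$ be such a maximizer, and put $S=VS_0V^\top$. Stationarity says that $S$ commutes with $(D-S)^{-1}$. So $S$ commutes with $D$ and is diagonal.

Suppose that $S_{ii}<S_{jj}$ for some $i<j$. Rotating $S$ by a small angle $\theta$ in these coordinates increases the corresponding $2\times2$ determinant of $D-S$ by $(D_{ii}-D_{jj})(S_{jj}-S_{ii})\sin^2\theta$. This contradicts maximality, so $S=S_0$. Thus $V$ is block orthogonal on the eigenspaces of $S_0$. It can be joined to a matrix of signs through such block matrices, all of which lie in $\mathcal O$. \hfill$\Box$

\subsection{Proofs of the Theorems}

\textbf{Proof of Theorem~\ref{iso}.}
Part (III) is contained in Lemma~\ref{reduce}. By the same lemma, it suffices to prove the other parts in the reduced models.

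\textit{Proof of Part (I).}
We use only the following properties of the diagonal matrix $K\succeq0$:
\begin{equation}\label{Kprop}
K_1=D+O(n^{-1/2}),\qquad \tr K=O(1).
\end{equation}
A failure of contiguity would persist along some subsequence and all its further subsequences. We may therefore pass to subsequences freely.

{\it Step 1: a path of rotations.} Take spectral decompositions
\[
K_1^{1/2}T_\Lambda K_1^{1/2}=V_nS_nV_n^\top,\qquad
K_1^{1/2}T_{\Lambda'}K_1^{1/2}=V_n'S_n'V_n'^\top ,
\]
with nonincreasing diagonals. By (\ref{Kprop}) and $\Delta_n=O(1)$, we have $S_n\approx_{O(p^{-1/2})}S_n'$. Along a subsequence, $S_n$ and $S_n'$ have a common limit $S_0$, and $V_n\to V$, $V_n'\to V'$. By A1 and A2, $V$ and $V'$ lie in the set $\mathcal O$ of Lemma~\ref{connect}.

That set is invariant under changes of the signs of columns. After such changes, we may assume that $V$ and $V'$ both lie in the component of $I$. Join them by a fixed smooth path in $\mathcal O$, and add short geodesics from $V_n$ to $V$ and from $V'$ to $V_n'$. This gives paths $V_n(t)$, $0\le t\le1$, of bounded speed. Define
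\[
g_t=K_1^{-1/2}V_n(t)V_n^\top K_1^{1/2},\qquad
\Omega(t)=K_1^{-1/2}\dot V_n(t)V_n(t)^\top K_1^{-1/2}.
\]
Then $\Omega$ is skew-symmetric, $\dot g_t=\Omega K_1g_t$, $g_0=I$ and $\det g_t=1$. The matrices $\Omega$, $g_t$ and $g_t^{-1}$ are bounded. By compactness of the fixed path, there is an $\epsilon>0$ such that, for large $n$,
\begin{equation}\label{path}
g_tT_\Lambda g_t^\top\preceq(1-\epsilon)I\quad(0\le t\le1),\qquad
g_1T_\Lambda g_1^\top\approx_{O(p^{-1/2})}T_{\Lambda'} .
\end{equation}

{\it Step 2: the flow follows the path.} Fix $a$, and start the flow of Lemma~\ref{flow} at a point of $\mathcal B_\Lambda(a)$. All bounds below are uniform in the starting point. As long as $T(t)\preceq(1-\epsilon/2)I$, the matrices $C$ and $B$ are bounded. Then (\ref{Hdot}) gives $\|\dot H\|_F=O(\|H\|_F)$, so $\|H(t)\|_F^2=O(1/n)$ by Gronwall's inequality. By (\ref{Tdot}), the derivative of $g_t^{-1}T(t)g_t^{-\top}$ is $O(1/n)$. Hence
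\begin{equation}\label{follow}
T(t)=g_tT(0)g_t^\top+O(1/n).
\end{equation}
By (\ref{path}), the right side is at most $\{1-\epsilon+o(1)\}I$. So for large $n$ the level $1-\epsilon/2$ is never reached, the solution exists on $[0,1]$, and (\ref{follow}) holds throughout.

Since $T_\Lambda\succeq cI$, the smallest eigenvalue of $g_1T(0)g_1^\top$ is at least a constant multiple of $p/n$. Thus (\ref{follow}) gives $T(1)\approx_{O(1/p)}g_1T(0)g_1^\top$. Let $\mathcal F$ be the time-one map, which is injective. Using (\ref{path}) and $\det g_1=1$, we obtain, for some constant $a'$,
\[
\mathcal F\{\mathcal B_\Lambda(a)\}\subset\mathcal B_{\Lambda'}(a'),\qquad
p\,|\log\det T(1)-\log\det T(0)|=O(1).
\]

{\it Step 3: comparison of the laws.} By Step 2 and (\ref{dens}), there is a constant $L_a$ with $f_\Lambda\le L_a\,f_{\Lambda'}\circ\mathcal F$ on $\mathcal B_\Lambda(a)$ for large $n$. The map $\mathcal F$ preserves $\omega$ and $\hat\lambda$. Hence, for every Borel set $\mathcal E_n$,
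\[
{\Pr}_\Lambda(\hat\lambda\in\mathcal E_n)\le{\Pr}_\Lambda\{\Pi\notin\mathcal B_\Lambda(a)\}+L_a{\Pr}_{\Lambda'}(\hat\lambda\in\mathcal E_n).
\]
Suppose the last probability tends to zero. Let $n\to\infty$ and then $a\to\infty$. By Lemma~\ref{density}, the left side tends to zero. Exchanging $\Lambda$ and $\Lambda'$ completes the proof.

\textit{Proof of Part (II).}
The columns of $\Pi JT^{-1/2}$ are orthonormal. Complete them to an orthonormal basis $U$ of the range of $\Pi$. The added columns are orthogonal to $J$, so
\[
K^{1/2}U=\begin{pmatrix}K_1^{1/2}T^{1/2}&0\\ K_2^{1/2}\Pi_{21}T^{-1/2}&K_2^{1/2}U_0\end{pmatrix}.
\]
The singular values of this matrix are the $\hat\lambda_k^{1/2}$. Invariance under rotations of the last $N-h$ coordinates has two consequences. First, the lower left block has expected squared Frobenius norm at most $h/(N-h)$. Second, $U_0U_0^\top$ is a uniform projection of rank $p-h$, so F4 gives $\|K_2^{1/2}U_0\|^2=c\mu_{h+1}+O_P(\sqrt p/n)$.

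By Lemma~\ref{density}, the squared singular values of the upper left block are $\nu_k\{1+O_P(p^{-1/2})\}$. Since $\nu_k\ge c\mu_h$, they exceed those of the lower right block with probability tending to one. Weyl's inequality for singular values gives, for $k\le h$,
\[
\hat\lambda_k^{1/2}=\nu_k^{1/2}\{1+O_P(p^{-1/2})\}+O_P(n^{-1/2}).
\]
The claim follows because $n^{-1}=O(\nu_k/p)$. \hfill$\Box$

\medskip
\noindent\textbf{Proof of Theorem~\ref{inter}.}
Uniform validity follows from Lemma~\ref{expand}(a) and $\sqrt p/n=o(\delta_n)$.

For Part (I), put $d_k=c\mu_k$ for $k\ge1$, and $d_k=\infty$ for $k\le0$. Then $d_k\le\nu_k\le d_{k-q^*}$. Define $\nu_k^{(j)}=\min(\nu_k,d_{k-j})$ for $0\le j\le q^*$. These lists run from $d$ to $\nu$, and $\nu_k^{(j)}\le\nu_k^{(j+1)}\le\nu_{k-1}^{(j)}$. Applying F2 $q^*$ times gives a matrix $A\succeq0$ of rank at most $q^*$ such that $cD+A$ has eigenvalues $\nu_k$. Put $\Lambda'=(1-c)^{-1}D^{-1/2}AD^{-1/2}$. Then $\nu(\Lambda')=\nu(\Lambda)$ and
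\[
\|T_{\Lambda'}\|\le\nu_1/\mu_h\le h^2\|T_\Lambda\| ,
\]
so $\Lambda'$ satisfies A2.

Validity is required along all sequences, so it holds uniformly over matrices whose norms are bounded away from $1$. By (\ref{mix}), $\PB_{\Lambda'}(\hat q>q^*)\to0$. Theorem~\ref{iso}(I) transfers this to $\PB_\Lambda$.

For Part (II), Theorem~\ref{iso}(II) and $\delta_n=o(c)$ give $\hat\lambda_{k+q^*-1}>c\mu_k+\delta_n$ with probability tending to one. On that event $\hat q_I\ge q^*$, and Part (I) gives the reverse inequality. The last assertion follows from Theorem~\ref{iso}(III). \hfill$\Box$

\medskip
\noindent\textbf{Proof of Theorem~\ref{local}.}

\textit{Proof of Part (I).}
By Lemma~\ref{expand}(b), $\hat\lambda_q>c\mu_1+\delta_n$ with probability tending to one. On that event $\hat q_I\ge q$. Uniform validity gives the reverse inequality.

\textit{Proof of Part (II).}
Choose $h\ge q$ with $h^{-2}<\eta$, and put $t=1/(2h^2)$. For large $n$, define $\Lambda$ by
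\[
T_\Lambda=\diag(\underbrace{t,\ldots,t}_{q-1},\underbrace{c,\ldots,c}_{h-q},ch^2).
\]
Define $T_{\Lambda'}$ by changing the first entry to $c$ and the last to $th^2$. Since $\mu_1=h^2\mu_h$, this exchanges the first and last entries of $DT_\Lambda$. Hence $\nu(\Lambda)=\nu(\Lambda')$, while the ranks are $q$ and $q-1$. For $\Lambda$ we have $\liminf\lambda_{q-1}>0$ and
\[
\lambda_q=\frac{c(h^2-1)\mu_h}{1-c}=\{1-h^{-2}+o(1)\}\frac p{\pi^2n}.
\]
As in the preceding proof, $\PB_\Lambda(\hat q\ge q)\to0$. By (\ref{mix}) and Markov's inequality, we can choose components $\Lambda^*$ of the mixture with $\Lambda^*\approx_{p^{-1/4}}\Lambda$ and $\PP_{\Lambda^*}(\hat q\ge q)\to0$. They have the required properties.

\textit{Proof of Part (III).}
Use the same construction with $t=2ch^2$. Now $\|\Lambda\|+\|\Lambda'\|=O(c)$, so $\PP_\Lambda$ and $\PP_{\Lambda'}$ are mutually contiguous by Theorem~\ref{iso}. In both models, every nonzero $\lambda_j$ is at least $(1-h^{-2})c\mu_1$.

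In each model, keep the conditional law of $Y$ given $X$. Replace the density $f$ of $X$ by the normal density $f_0$ of $\Gamma\zeta+\varepsilon$, where $\zeta\sim N(0,I_h)$. This changes neither the central subspace nor the first two moments of $X$. With $\varphi$ the standard normal density on $\R^p$, the Hermite expansion gives
\[
\int\frac{(f-f_0)^2}{\varphi}=\sum_{j\ge3}\frac1{j!}\big\|E\{\Gamma\phi(Y)\}^{\otimes j}-E(\Gamma\zeta)^{\otimes j}\big\|_F^2
\le4\sum_{j\ge3}(2h\|\Theta\|)^j=O(c^3).
\]
Here we used $|\phi|^2\le2h$ and $E|\zeta|^{2j}\le(2h)^jj!$. Jensen's inequality gives $f_0\ge\varphi\exp(-\tr\Theta/2)$. So the chi-square divergence of the old law of $(X,Y)$ from the new one is $O(c^3)=o(1/n)$. The total variation distance between the laws of the samples therefore tends to zero, and contiguity is preserved.

By the Cauchy--Schwarz inequality, $m$ changes by $O(c^{3/2})$ uniformly, and the law of $Y$ changes by $O(c^{3/2})$ in total variation. Since $\sup|m|=O(c^{1/2})$, each $\lambda_j$ changes by $O(c^2)=o(c)$. \hfill$\Box$

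\medskip
\noindent\textbf{Proof of Theorem~\ref{prop}.}
We have $\eig_k(A_n)\ge c\kappa_k$. So Lemma~\ref{expand}(a) gives, uniformly over $\mathcal N_r$,
\begin{equation}\label{logdet}
\hat d\,\log(1/c)=\sum_{k\le b_n}\log\frac{\eig_k(A_n)}{c\kappa_k}+O_P(b_n^3p^{-1/2}),
\end{equation}
and every summand is nonnegative. The matrix $cI+(1-c)\Pi_Z$ has $r$ eigenvalues equal to $1$ and the rest equal to $c$. By F3, the sum is at most $r\log(1/c)$. This proves uniform validity.

\textit{Proof of Part (I).}
Fix $b$, and let $\Pi_{Z,b}$ be the leading $b\times b$ block of $\Pi_Z$. Drop the terms with $k>b$ from (\ref{logdet}) and apply Cauchy's interlacing inequality. The sum is then at least $\log\det\{I+(1-c)c^{-1}\Pi_{Z,b}\}$.

The entries of $\Pi_{Z,b}$ are $\hat a_j^\top\hat\Sigma_Z^{-1}\hat a_k$. Here $\hat\Sigma_Z$ is the sample covariance matrix of $Z$, and $\hat a_k=n^{-1}\sum_iz_{(i)}\phi_k\{(i-1/2)/n\}$ with the observations sorted by the response. By the Glivenko--Cantelli theorem and the law of large numbers, $\hat\Sigma_Z\to I$ and $\hat a_k\to a_k=E\{Z\phi_k(Y)\}$ in probability. So the lower bound converges to
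\[
\log\det\Big(I_q+\frac{1-\gamma}{\gamma}\sum_{k\le b}a_ka_k^\top\Big).
\]
By (\ref{pop}), as $b\to\infty$ this increases to $\sum_j\log(t_j/\gamma)$, which exceeds $(q-1)\log(1/\gamma)$. Hence $\Pr(\hat q_D\ge q)\to1$.

\textit{Proof of Part (II).}
The hypothesis gives $1<t_q/\gamma<\prod_{j<q}t_j^{-1}$. So there are numbers $r_j\in(1,1/t_j)$, $j<q$, with product $t_q/\gamma$. Increase them slightly to squares of rational numbers, so that
\begin{equation}\label{ratios}
1<r_j<1/t_j,\qquad r_2\cdots r_{q-1}<t_q/\gamma<r_1r_2\cdots r_{q-1}.
\end{equation}
An empty product is $1$. Choose positive integers $k_1<\cdots<k_q=h$ with $(k_{j+1}/k_j)^2=r_j$, and put $d_j=\mu_{k_j}$. Then $d_j/d_{j+1}=r_j$. Let $\Lambda$ be diagonal, with $\rho_j$ in position $k_j$ and zeros elsewhere.

We construct $\Lambda'$ on these $q$ coordinates, with $\gamma$ in place of $c$. The eigenvalues to be reproduced are $d_1t_1,\ldots,d_qt_q$. For $2\le j\le q-1$, give $T_{\Lambda'}$ the diagonal entry $r_jt_j\in(\gamma,1)$ in position $k_{j+1}$. This reproduces $d_jt_j$. By (\ref{ratios}), the two remaining values satisfy
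\[
d_1t_1>\gamma d_1>d_qt_q>\gamma d_2 .
\]
By F2, they are the eigenvalues of $\gamma\diag(d_1,d_2)+vv^\top$ for some $v\neq0$. Take this matrix as the block of $D^{1/2}T_{\Lambda'}D^{1/2}$ in positions $k_1,k_2$. The corresponding block of $T_{\Lambda'}$ has one eigenvalue $\gamma$. Comparing determinants shows that the other is
\[
\frac{d_1t_1\,d_qt_q}{\gamma d_1d_2}<r_1t_1<1 .
\]
Thus $0\preceq\Lambda'\prec I$ and $\rank\Lambda'=q-1$. Since $c=\gamma+O(p^{-1/2})$, we have $\Delta_n=O(1)$. Parts (I) and (III) of Theorem~\ref{iso} complete the proof. \hfill$\Box$

\medskip
\noindent\textbf{Proof of Theorem~\ref{kernel}.}
Let $\mathbf A$ be the operator from the Hilbert space to $\R^n$ with rows $n^{-1/2}\{\psi(y_i)-\bar\psi\}$. Let $\kappa_k$ and $e_k$ be the eigenvalues and eigenvectors of $\mathbf A\mathbf A^*$ on the vectors with sum zero. Then (\ref{rep}) holds, and $\tr K=O_P(1)$.

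By the fourth moment condition, $\mathbf A^*\mathbf A$ is within $O_P(n^{-1/2})$ of the covariance operator in Hilbert--Schmidt norm. For $k\le h$ the eigenvalue $\mu_k$ is simple. So $\kappa_k=\mu_k+O_P(n^{-1/2})$, and the suitably signed eigenvector $\hat v_k$ of $\mathbf A^*\mathbf A$ is within $O_P(n^{-1/2})$ of its population version. It follows that $e_k=\kappa_k^{-1/2}\mathbf A\hat v_k$ is within $O_P(n^{-1/2})$ of $n^{-1/2}\{\phi_k(y_i)\}_{i\le n}$. Thus (\ref{design}) holds, and with it Lemma~\ref{reduce}. Also (\ref{Kprop}) holds in probability.

Suppose that, in the reduced models and along a subsequence, some events have probability at least $\delta>0$ under $\Lambda$ and vanishing probability under $\Lambda'$. The responses have the same law in both models. By Markov's inequality we can choose response vectors satisfying (\ref{Kprop}) for which the first conditional probability is at least $\delta/2$ and the second tends to zero. This contradicts Steps 1--3 in the proof of Theorem~\ref{iso}(I). By symmetry, the laws are mutually contiguous.

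Finally, put $t=\gamma+(1-\gamma)\rho$. Take $\rho$ so small that $t\mu_{k+1}\le\gamma\mu_k$ for $k<h$ and $t^h<\gamma^{h-1}$. By F2, some matrix $\gamma D+vv^\top$ has eigenvalues $t\mu_k$. Put $\Lambda'=(1-\gamma)^{-1}D^{-1/2}vv^\top D^{-1/2}$. Comparing determinants, the largest eigenvalue of $\gamma I+(1-\gamma)\Lambda'$ is $t^h/\gamma^{h-1}<1$. Hence $\Lambda'$ has rank one, satisfies A2 and gives $\Delta_n=O(1)$. The same construction applies to DEE. \hfill$\Box$

\bigskip
\leftline{\large\bf References}

\begin{description}
\item Brockett, R. W. (1991). Dynamical systems that sort lists, diagonalize matrices, and solve linear programming problems. {\it Linear Algebra and its Applications}, {\bf 146}, 79--91.

\item Chikuse, Y. (1990). The matrix angular central Gaussian distribution. {\it Journal of Multivariate Analysis}, {\bf 33}, 265--274.

\item Cook, R. D. (1998). {\it Regression Graphics}. New York: Wiley.

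\item Cook, R. D. (2007). Fisher lecture: dimension reduction in regression. {\it Statistical Science}, {\bf 22}, 1--26.

\item Dobriban, E. and Owen, A. B. (2019). Deterministic parallel analysis: an improved method for selecting factors and principal components. {\it Journal of the Royal Statistical Society, Series B}, {\bf 81}, 163--183.

\item Durbin, J. and Knott, M. (1972). Components of Cram\'er--von Mises statistics. I. {\it Journal of the Royal Statistical Society, Series B}, {\bf 34}, 290--307.

\item Horn, A. (1950). On the singular values of a product of completely continuous operators. {\it Proceedings of the National Academy of Sciences}, {\bf 36}, 374--375.

\item Horn, J. L. (1965). A rationale and test for the number of factors in factor analysis. {\it Psychometrika}, {\bf 30}, 179--185.

\item Huang, D., Tian, S. and Lin, Q. (2023). On the structural dimension of sliced inverse regression. arXiv:2305.04340.

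\item James, A. T. (1964). Distributions of matrix variates and latent roots derived from normal samples. {\it The Annals of Mathematical Statistics}, {\bf 35}, 475--501.

\item Johnstone, I. M. and Onatski, A. (2020). Testing in high-dimensional spiked models. {\it The Annals of Statistics}, {\bf 48}, 1231--1254.

\item Li, K. C. (1991). Sliced inverse regression for dimension reduction. {\it Journal of the American Statistical Association}, {\bf 86}, 316--327.

\item Lin, Q., Li, X., Huang, D. and Liu, J. S. (2021). On the optimality of sliced inverse regression in high dimensions. {\it The Annals of Statistics}, {\bf 49}, 1--20.

\item Luo, R., Wang, H. and Tsai, C. L. (2009). Contour projected dimension reduction. {\it The Annals of Statistics}, {\bf 37}, 3743--3778.

\item Luo, W. and Li, B. (2016). Combining eigenvalues and variation of eigenvectors for order determination. {\it Biometrika}, {\bf 103}, 875--887.

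\item Mai, Q., Shao, X., Wang, R. and Zhang, X. (2023). Slicing-free inverse regression in high-dimensional sufficient dimension reduction. arXiv:2304.06201.

\item Onatski, A., Moreira, M. J. and Hallin, M. (2013). Asymptotic power of sphericity tests for high-dimensional data. {\it The Annals of Statistics}, {\bf 41}, 1204--1231.

\item Portier, F. (2016). An empirical process view of inverse regression. {\it Scandinavian Journal of Statistics}, {\bf 43}, 827--844.

\item Thompson, R. C. (1976). The behavior of eigenvalues and singular values under perturbations of restricted rank. {\it Linear Algebra and its Applications}, {\bf 13}, 69--78.

\item Xia, Q., Xu, W. and Zhu, L. X. (2015). Consistently determining the number of factors in multivariate volatility modelling. {\it Statistica Sinica}, {\bf 25}, 1025--1044.

\item Zhu, L. P., Wang, T., Zhu, L. X. and Ferr\'e, L. (2010). Sufficient dimension reduction through discretization-expectation estimation. {\it Biometrika}, {\bf 97}, 295--304.

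\item Zhu, L. P., Zhu, L. X. and Feng, Z. H. (2010). Dimension reduction in regressions through cumulative slicing estimation. {\it Journal of the American Statistical Association}, {\bf 105}, 1455--1466.

\item Zhu, L. X., Miao, B. Q. and Peng, H. (2006). On sliced inverse regression with high-dimensional covariates. {\it Journal of the American Statistical Association}, {\bf 101}, 630--643.

\item Zhu, X., Wang, T. and Zhu, L. X. (2016). Dimensionality determination: a thresholding double ridge ratio criterion. arXiv:1608.04457.
\end{description}

\end{document}
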